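\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\def\rr{\mathbb R}
\def\rd{\rr^d}
\def\nn{\mathbb N}
\def\zz{\mathbb Z}
\def\xin{X^{\mathrm{in}}}
\def\nuopt{\nu_{\rm opt}}
\def\Rs{\mathrm{R}^s_\nu}
\def\Ks{\mathbf{K}^s_\nu}
\def\Fnu{\mathfrak{F}_\nu}
\def\orb{\mathcal{O}}

\newtheorem{proposition}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Planar Polynomial Systems with a Strict Peak\\ and No O-minimal Opt-Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A peak computation problem asks for the largest value of a function along the orbits of a discrete-time system. Adj\'e proved that the peak is strict (larger than the limit superior) if and only if a compatible Opt-Lyapunov function exists. We study how far this converse theorem extends to functions with a finite description. Suppose that the peak is strict, the dynamics is affine, the initial set is compact and semialgebraic, and the objective is continuous at the reachable points. We prove that the Opt-Lyapunov function can then be chosen semialgebraic, and such that it gives the last peak date exactly. The same holds for polynomial maps of the line started from nondegenerate compact intervals. For polynomial maps of the plane, it fails. For the map $(x,y)\mapsto(2xy-4y^2,\,4xy+2y^2+1)$ started at $(0,1)$, the objective $-x^2-y^2$ has a strict peak at time $0$, but no Opt-Lyapunov function is definable in any o-minimal structure. We also construct a planar polynomial map with rational coefficients and a box of initial conditions such that the reachable set is bounded, a coordinate has a strict peak at time $0$, and no Opt-Lyapunov function is o-minimal or continuous.
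\end{abstract}

\section{Introduction}

In this paper, we examine the certificates available for \emph{peak computation problems}. Such a problem is given by a map $T$, an initial set $\xin$ and an objective $\varphi$. One looks for the largest of the numbers $\nu_k=\sup_{x\in\xin}\varphi(T^k(x))$ and for a date $k$ at which it is reached. The first task is to find a \emph{stopping integer}, that is, a date after which all the terms stay below the peak by a fixed margin. It exists exactly when some $\nu_k$ exceeds $\limsup_n\nu_n$. We then say that the peak is \emph{strict}.

Stopping integers can be derived from classical Lyapunov functions~\cite{Adj25}. To cover unstable systems, Adj\'e~\cite{Adj24} introduced \emph{Opt-Lyapunov functions}, which may be discontinuous, vanish on large sets and take the value $+\infty$. His converse theorem states that every strict peak is certified by such a function. The function in his proof is a supremum over the whole future orbit. This leaves open whether it can be chosen in a class that a solver can explore, such as piecewise polynomial or semialgebraic functions.

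For classical Lyapunov functions, several obstructions are known. Asymptotically stable polynomial vector fields may have no polynomial Lyapunov function~\cite{AKP11,LF26,ZZG26}, and even no continuous semialgebraic one~\cite{Con26}. These obstructions do not transfer, because an Opt-Lyapunov function may vanish near a stable equilibrium and be infinite far from the orbits (Remark~\ref{rem:stable}).

The closest earlier works concern invariants of linear loops. For rational data, Fijalkow et al.~\cite{FOOPW17} separate one linear orbit from a point outside its closure by a semialgebraic invariant. Almagor et al.~\cite{ACOW22} describe the o-minimal invariants containing one linear orbit, and decide whether one of them avoids a semialgebraic target. Karimov~\cite{Kar24} uses o-minimality to decide robust safety for bounded semialgebraic initial sets. Our positive result combines their techniques to separate the orbits of a whole semialgebraic set from a compact target. It also shows that linear loops give no counterexample when the initial set is compact and semialgebraic and the objective is continuous.

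Our counterexamples are therefore nonlinear. In both, an o-minimal invariant set has to contain states lying between the true ones, and $T$ sends some of those states back to the initial set. Monniaux~\cite{Mon19} used a similar idea against convex polyhedral invariants of programs with guards. Here there is one polynomial map, no guard, and no convexity assumption.

This paper makes three contributions.
\begin{itemize}
\item We give a quadratic map of the plane with integer coefficients, an integer initial point and a strict peak, for which all the small sublevel sets of every Opt-Lyapunov function have infinitely many connected components (Th.~\ref{th:quad}).
\item We prove a semialgebraic converse theorem, with the optimal stopping integer, for objectives that are continuous at the reachable points. It covers affine maps with compact semialgebraic initial sets, and polynomial maps of the line started from nondegenerate compact intervals (Th.~\ref{th:converse}).
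\item We show that, for polynomial maps of the plane, neither an o-minimal nor a continuous converse theorem holds, even with a box of initial conditions, a bounded reachable set and a linear objective (Th.~\ref{th:box}).
\end{itemize}

Section~\ref{sec:statement} states the problem and relates it to invariant sets. Sections~\ref{sec:quad}, \ref{sec:converse} and~\ref{sec:box} prove the three results in this order. Section~\ref{sec:summary} gathers the conclusions and the remaining questions.
\vspace{0.2cm}

\noindent{\bf Notations}: $\nn$ contains $0$. We identify $(x,y)\in\rr^2$ with $z=x+iy$. For $Y\subseteq\rd$, we write $\orb(Y)=\bigcup_{k\in\nn}T^k(Y)$. The points of $\orb(\xin)$ are called \emph{reachable}. A set $S$ is \emph{invariant} if $T(S)\subseteq S$. A \emph{box} is a product of nondegenerate compact intervals.

\section{Problem Statement and Basic Constructions}
\label{sec:statement}
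\subsection{Peak computation and Opt-Lyapunov functions}

We use the setting of~\cite{Adj24}: $T:\rd\to\rd$, $\xin\subseteq\rd$ is nonempty, $\varphi:\rd\to\rr$, and every $\nu_k$ is finite. We write
\[
\nuopt:=\sup_{k\in\nn}\nu_k\quad\text{and}\quad \Rs:=\Big\{k\in\nn:\nu_k>\limsup_{n\to+\infty}\nu_n\Big\}.
\]
The peak is strict when $\Rs\neq\emptyset$. The sequence $\nu$ then has a greatest maximizer $\Ks$, and $\sup_{k>\Ks}\nu_k<\nuopt$.

\begin{defi}[Opt-Lyapunov functions~\cite{Adj24}]
A function $V:\rd\to[0,+\infty]$ is an \emph{Opt-Lyapunov function} for $(\xin,T)$ if $\sup_{\xin}V\in(0,1]$ and $V\circ T\leq\lambda V$ for some $\lambda\in(0,1)$. It is \emph{compatible} with $\varphi$ if there exist $k\in\Rs$ and $\varepsilon,\eta>0$ such that $V(y)>\varepsilon$ for every reachable $y$ with $\varphi(y)>\nu_k-\eta$.
\end{defi}

By the summary theorem of~\cite{Adj24}, $\Rs\neq\emptyset$ if and only if a compatible Opt-Lyapunov function exists. Such a function provides $\beta\in(0,1)$ and a strictly increasing continuous $h$ on $[0,1]$ with $\nu_k\leq h(\beta^k)$ for all $k$. Whenever $\nu_k>h(0)$, we get
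\[
\Ks\leq\Fnu(k,h,\beta):=\frac{\ln h^{-1}(\nu_k)}{\ln\beta}.
\]

\begin{defi}[Exactness]
Suppose that $\Rs\neq\emptyset$. An Opt-Lyapunov function $V$ is \emph{exact} if $\sup_{\xin}V=1$, $V\circ T\leq V/2$, and some strictly increasing affine function $\alpha$ satisfies $\alpha\circ\varphi\leq V$ on $\orb(\xin)$ and $\alpha(\nuopt)=2^{-\Ks}$.
\end{defi}

An exact function is compatible. It gives $\nu_k\leq\alpha^{-1}(2^{-k})$ for all $k$ and $\Fnu(\Ks,\alpha^{-1},1/2)=\Ks$, which is the best possible bound.

\subsection{Tame functions}

An expansion of the real field is \emph{o-minimal} if its definable subsets of $\rr$ are the finite unions of points and intervals. The semialgebraic sets form such a structure. So do the sets definable with the exponential function~\cite{Wil96}.

\begin{defi}[Tameness]
A set is \emph{tame} if it is definable in some o-minimal expansion of the real field. A function $V:\rd\to[0,+\infty]$ is tame (resp.\ semialgebraic) if its graph over $\{V<+\infty\}$ is.
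\end{defi}

No continuity is required. The sublevel sets of a tame function are tame. We use the following facts, valid in every such structure~\cite{vdD98}.
\begin{itemize}
\item[(O1)] A definable set has finitely many connected components.
\item[(O2)] A definable family of nonempty sets has a definable selection. A bounded definable function of one variable has one-sided limits everywhere, including at $+\infty$.
\item[(O3)] If $S$ is definable and $p\in\overline S$, there is a continuous path $\gamma$ with $\gamma(0)=p$ and $\gamma((0,1])\subseteq S$.
\item[(O4)] The boundary of a definable subset of $\rr^2$ is a finite union of points and definable arcs.
\end{itemize}

\begin{problem}
\label{pb}
For which polynomial systems does $\Rs\neq\emptyset$ imply the existence of a tame compatible Opt-Lyapunov function?
\end{problem}

\subsection{From Opt-Lyapunov functions to invariant sets and back}

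\begin{lemma}
\label{lem:sublevel}
Let $V$ be an Opt-Lyapunov function and $c>0$. Then $\{V\leq c\}$ is invariant and contains $T^k(\xin)$ for all large $k$. If $V$ is compatible and $c$ is small enough, this set contains no reachable point where $\varphi=\nuopt$.
\end{lemma}

\begin{proof}
We have $V\circ T\leq V$, and $V\leq\lambda^k$ on $T^k(\xin)$. For the last claim, take $c\leq\varepsilon$.
\end{proof}

When $\Rs\neq\emptyset$, we write $K=\Ks$, fix $\eta>0$ such that $\sup_{k>K}\nu_k<\nuopt-\eta$, and set
\begin{equation}
\label{eq:P}
P:=\{y\in\orb(\xin):\varphi(y)\geq\nuopt-\eta\}.
\end{equation}

\begin{lemma}
\label{lem:exact}
Suppose that $\Rs\neq\emptyset$. Let $S_0\supseteq S_1\supseteq\cdots$ satisfy $\xin\subseteq S_0$, $T(S_j)\subseteq S_{j+1}$ for all $j$, and $S_{K+1}\cap P=\emptyset$. Then $V(y):=\inf\{2^{-j}:y\in S_j\}$, with $\inf\emptyset=+\infty$, is an exact Opt-Lyapunov function.
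\end{lemma}

\begin{proof}
The assumptions give $V\leq1$ on $\xin$, $V\circ T\leq V/2$, and $V\geq2^{-K}$ on $P$. As $\nu_K=\nuopt$, some $x\in\xin$ satisfies $T^K(x)\in P$. Then $V(x)\geq2^KV(T^K(x))\geq1$, so $\sup_{\xin}V=1$. Let $\alpha(s)=2^{-K}(s-\nuopt+\eta)/\eta$. The function $\alpha\circ\varphi$ is at most $2^{-K}$ on $P$ and negative at the other reachable points. Hence $\alpha\circ\varphi\leq V$ on $\orb(\xin)$.
\end{proof}

\begin{remark}
The choice $S_j=\orb(T^j(\xin))$ does not involve $\varphi$. Thus one function is exact for all the objectives with a strict peak. The loss of precision observed on the Leslie model of~\cite{Adj24} is therefore not inherent in Opt-Lyapunov functions. The difficulty in Problem~\ref{pb} is tameness.
\end{remark}

\section{A First Example from a Quadratic Recurrence}
\label{sec:quad}

If an arbitrary real initial point is allowed, chaos gives an easy counterexample. Let $T(x)=4x(1-x)$, let $x_0\in[0,1]$ have an infinite orbit that does not accumulate at $x_0$, and let $\varphi(x)=2x_0x-x^2$. A tame invariant set containing a tail of the orbit contains a subinterval of $[0,1]$, hence all of $[0,1]$. However, such points $x_0$ come from symbolic dynamics and form a null set, and we do not know a rational one. This section gives an example with integer data, and Section~\ref{sec:box} gives one with a whole box of initial conditions.

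\begin{theorem}[A quadratic counterexample]
\label{th:quad}
Let
\[
T(x,y)=(2xy-4y^2,\ 4xy+2y^2+1),\qquad \xin=\{(0,1)\},\qquad \varphi(x,y)=-x^2-y^2 .
\]
\begin{enumerate}
\item We have $\nu_0=-1$ and $\nu_k\leq-9^k$ for all $k$. In particular, the peak is strict and $\Ks=0$.
\item For every Opt-Lyapunov function $V$ for $(\xin,T)$ and every $c\in(0,V(0,1))$, the set $\{V\leq c\}$ has infinitely many connected components. In particular, $V$ is not tame.
\end{enumerate}
\end{theorem}

We write $z_k=(x_k,y_k)=T^k(0,1)$. The first terms are $(0,1)$, $(-4,3)$, $(-60,-29)$ and $(116,8643)$. In complex form,
\[
T(z)=i+(2+4i)\,y\,z .
\]
Hence $T$ maps the whole axis $\{y=0\}$ to the initial point $z_0=i$. The next lemma shows that the orbit jumps over this axis at aperiodic dates.

\begin{lemma}
\label{lem:signs}
Every $y_k$ is an odd integer and $|z_{k+1}|\geq3|z_k|$. For every $p\geq1$, there are arbitrarily large $k$ such that $y_k<0<y_{k+p}$.
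\end{lemma}

\begin{proof}
The parity is read on the formula for $T$. Thus $|y_k|\geq1$ and $|z_{k+1}|\geq\sqrt{20}\,|z_k|-1\geq3|z_k|$.

Let $\theta=\arg(2+4i)=\arctan2$. The number $e^{2i\theta}=(-3+4i)/5$ is not an algebraic integer, so $\theta/\pi$ is irrational. Let $\psi_k\in\rr/\pi\zz$ be the argument of $z_k$ modulo $\pi$. We have $z_{k+1}=(2+4i)y_kz_k(1+e_k)$ with $|e_k|\leq3^{-k}/4$. Therefore $\psi_k-k\theta$ converges in $\rr/\pi\zz$, and every point of $\rr/\pi\zz$ is a limit of a subsequence of $(\psi_k)$.

Next, $y_{k+1}=1+2y_k(2x_k+y_k)$ has the sign of the odd integer $y_k(2x_k+y_k)$. So $y_{k+1}<0$ if and only if $\psi_k$ belongs to the open arc $J=(-\theta,0)$.

Since $p\theta\neq0$ in $\rr/\pi\zz$, the arcs $J$ and $J+p\theta$ are distinct and have the same length. We can thus choose $\psi\in J$ with $\psi+p\theta\notin\overline J$. Along a subsequence, $\psi_k\to\psi$ and $\psi_{k+p}\to\psi+p\theta$. For large $k$ in this subsequence, $y_{k+1}<0<y_{k+p+1}$.
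\end{proof}

\begin{proof}[Proof of Th.~\ref{th:quad}]
The first statement follows from Lemma~\ref{lem:signs}. For the second, let $S=\{V\leq c\}$. By Lemma~\ref{lem:sublevel}, $S$ is invariant and contains $z_k$ for all large $k$. It does not contain $z_0$.

Suppose that a connected set $Y\subseteq S$ contains $z_j$ and $z_{j+p}$ with $p\geq1$. Choose $k\geq j$ such that $y_k<0<y_{k+p}$. The connected set $T^{k-j}(Y)\subseteq S$ contains $z_k$ and $z_{k+p}$, so it meets the axis $\{y=0\}$. Applying $T$ once more gives $z_0\in S$, a contradiction. Hence the points $z_k\in S$ lie in pairwise distinct components of $S$. We conclude with (O1).
\end{proof}

\section{Semialgebraic Opt-Lyapunov Functions for Affine and Scalar Systems}
\label{sec:converse}
\subsection{The semialgebraic converse theorem}

\begin{theorem}[Semialgebraic Converse Opt-Lyapunov Theorem]
\label{th:converse}
Assume that one of the following holds:
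\begin{enumerate}
\item $T$ is affine and $\xin\subseteq\rd$ is compact and semialgebraic;
\item $d=1$, $T$ is a polynomial and $\xin$ is a finite union of nondegenerate compact intervals.
\end{enumerate}
If $\varphi$ is continuous at every reachable point and $\Rs\neq\emptyset$, then there exists an exact semialgebraic Opt-Lyapunov function.
\end{theorem}

The first case needs no stability and includes the Leslie model of~\cite{Adj24} with its ratio objective. The proof rests on two separation results. In the first one, the splitting into a rotation and a scaling follows~\cite{ACOW22,Kar24}, and Step~2 adapts the thickened trajectory cones of~\cite{ACOW22,AKOW20}.

\begin{proposition}[Separation for affine maps]
\label{prop:affine}
Let $T$ be affine, $Y$ semialgebraic, and $Q$ a compact set disjoint from $\overline{\orb(Y)}$. Then some invariant semialgebraic set contains $Y$ and is disjoint from $Q$.
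\end{proposition}

\begin{proof}
Adding a coordinate equal to $1$, we can suppose that $T$ is a matrix $A$. Covering $Q$ by finitely many small closed balls, we can suppose that $Q$ is semialgebraic. It suffices to find an invariant semialgebraic set that avoids $Q$ and contains $A^kY$ for one $k$, since we can then add $Y,\dots,A^{k-1}Y$ to it. So we can replace $Y$ by $A^dY$ and work in the range of $A^d$, where $A$ is invertible. If this range is $\{0\}$, there is nothing to prove.

The multiplicative Jordan decomposition gives commuting real matrices $U$ and $D$ with $A=UD$. The matrix $U$ is diagonalizable over $\mathbb C$ with eigenvalues of modulus $1$. Moreover, $D=(\sum_{j=1}^m\rho_j\Pi_j)e^N$, where $\rho_j>0$, the $\Pi_j$ are the spectral projectors of $D$, and $N$ is nilpotent and commutes with them. The closure $G$ of $\{U^k:k\in\nn\}$ is a compact group commuting with $D$. By Kronecker's theorem, $G$ is semialgebraic and each of its elements is a limit of a subsequence of $(U^k)$.

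For $(r,s)\in\rr^m\times\rr$, let $M(r,s)=(\sum_jr_j\Pi_j)e^{sN}$. This matrix is polynomial in $(r,s)$. With coordinatewise products and powers,
\[
D^k=M(\rho^k,k)\quad\text{and}\quad D\,M(r,s)=M(\rho r,s+1).
\]
By the Tarski--Seidenberg theorem, the set $Z=\{(r,s):G\,M(r,s)\,Y\cap Q=\emptyset\}$ is semialgebraic.

\emph{Step 1: $(\rho^t,t)\in Z$ for all large real $t$.} The set of $t$ for which this fails is definable with the exponential function. If it is unbounded, it contains a half-line. By (O2), on this half-line there is a definable function $g(t)\in G$ such that $g(t)M(\rho^t,t)Y$ meets $Q$, and $g(t)$ has a limit $g_\infty\in G$. Take integers $k\to+\infty$ with $U^k\to g_\infty$, and $y_k\in Y$ with $q_k:=g(k)D^ky_k\in Q$. Then
\[
A^ky_k-q_k=\big(U^kg(k)^{-1}-\mathrm{Id}\big)q_k\longrightarrow0,
\]
because $Q$ is bounded. This contradicts the positive distance between $Q$ and $\orb(Y)$.

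\emph{Step 2: a semialgebraic set around this curve.} Membership in $Z$ depends only on the signs of finitely many polynomials in $(r,s)$. Let $E\subset\nn^m$ be the finite set of exponents of $r$ that occur in them, and let $n$ be an integer larger than their degrees in $s$. For $s_0\geq1$, let $\Sigma$ be the set of $(r,s)\in(0,+\infty)^m\times[s_0,+\infty)$ such that, for all $a,b\in E$,
\[
r^a=r^b\ \text{ if }\rho^a=\rho^b,\qquad\qquad r^a\geq s^nr^b\ \text{ if }\rho^a>\rho^b .
\]
Here $r^a=\prod_jr_j^{a_j}$. The set $\Sigma$ is semialgebraic and contains $(\rho^t,t)$ for all large $t$. For large $s_0$, we have $(1+1/s_0)^n\leq\rho^a/\rho^b$ whenever $\rho^a>\rho^b$. Then $(r,s)\mapsto(\rho r,s+1)$ maps $\Sigma$ into itself.

Let $q$ be one of the polynomials describing $Z$. We group the monomials that coincide on $\Sigma$. Either $q$ vanishes on $\Sigma$, or $q=\sum_lq_l(s)r^{a_l}$ on $\Sigma$, with $\rho^{a_1}>\rho^{a_2}>\cdots$ and nonzero polynomials $q_l$ of degree less than $n$. In the second case, $q/r^{a_1}=q_1(s)+O(1/s)$ uniformly on $\Sigma$. So, for large $s_0$, each $q$ has a constant sign on $\Sigma$. Since $\Sigma$ meets $Z$ by Step~1, we get $\Sigma\subseteq Z$.

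Finally, $S=G\,M(\Sigma)\,Y$ is semialgebraic and avoids $Q$. It contains $A^kY$ for large $k$, and $AS=(UG)(DM(\Sigma))Y\subseteq S$.
\end{proof}

On the line, we use the absence of wandering intervals~\cite[Chap.~IV, Th.~A]{dMvS93}. It states that, for a $C^2$ self-map of the circle with non-flat critical points, a nondegenerate interval with pairwise disjoint images is attracted by a periodic orbit.

\begin{proposition}[Separation on the line]
\label{prop:line}
Let $T$ be a real polynomial of degree at least $2$, $Y$ a nondegenerate compact interval, and $Q\subset\rr$ a compact set disjoint from $\overline{\orb(Y)}$. Then some invariant finite union of intervals contains $Y$ and is disjoint from $Q$.
\end{proposition}

\begin{proof}
Suppose first that $T^j(Y)$ meets $T^{j+p}(Y)$ for some $j\geq0$ and $p\geq1$. Then $\bigcup_nT^{l+np}(Y)$ is connected for each $l\geq j$. Hence $\orb(Y)$ itself is a finite union of intervals.

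Otherwise, we view $T$ as a nonconstant analytic map of the circle $\rr\cup\{\infty\}$. The images of $Y$ are disjoint, so their lengths on the circle tend to $0$ and they converge to a periodic orbit. This orbit avoids $Q$. Let $p$ be its period, $g=T^{2p}$, and $q$ the limit of $g^n(Y)$. We have $g'(q)\geq0$ in a local coordinate.

If $g'(q)<1$, then $g$ maps every small arc centered at $q$ into itself. If $g'(q)\geq1$, then $q$ is finite and $g$ is increasing near $q$. By disjointness, no $g^n(Y)$ contains $q$, so these intervals eventually lie on one side of $q$. The polynomial $g(x)-x$ has a constant sign on that side near $q$, so $g$ moves the points there towards $q$. Hence $g$ maps every small interval on that side with endpoint $q$ into itself.

In both cases, there are arbitrarily small arcs $J\ni q$ with $g(J)\subseteq J$ that contain some $g^n(Y)$. For $J$ small enough, the real points of $\bigcup_{k<2pn}T^k(Y)\cup\bigcup_{k<2p}T^k(J)$ form the required set.
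\end{proof}

\begin{proof}[Proof of Th.~\ref{th:converse}]
The set $P$ of~\eqref{eq:P} is a closed subset of the compact set $\bigcup_{k\leq K}T^k(\xin)$. Let $Y=T^{K+1}(\xin)$. On $\orb(Y)$, we have $\varphi\leq\sup_{k>K}\nu_k<\nuopt-\eta$. Since $\varphi$ is continuous at the points of $P$, the set $P$ is disjoint from $\overline{\orb(Y)}$.

We apply Prop.~\ref{prop:affine} if $T$ is affine, and Prop.~\ref{prop:line} to each interval of $Y$ otherwise. We get an invariant semialgebraic set $S\supseteq Y$ disjoint from $P$. Let $S_j=S\cup\bigcup_{j\leq k\leq K}T^k(\xin)$, so that $S_j=S$ for $j>K$. The exact function of Lemma~\ref{lem:exact} takes finitely many values, each on a semialgebraic set.
\end{proof}

\begin{remark}
\label{rem:stable}
The conclusion of Th.~\ref{th:converse} also holds when $T$ is polynomial and the compact semialgebraic set $\xin$ lies in the basin of an asymptotically stable equilibrium. Indeed, a small closed ball $B$ around the equilibrium satisfies $\orb(B)\cap P=\emptyset$ and $T^n(B)\subseteq B$ for some $n\geq1$. So $\orb(B)$ is semialgebraic, and we can take $S=\orb(B)\cup\orb(Y)$.
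\end{remark}

\subsection{On the assumptions of the converse theorem}

The following lemma is a nonlinear planar form of the trajectory cone argument of~\cite{ACOW22}. It is used again in Section~\ref{sec:box}.

\begin{lemma}[Tame sets near a focus]
\label{lem:focus}
Let $T:\rr^2\to\rr^2$ be $C^1$ with $T(f)=f$. Assume that $DT(f)$ is the multiplication by a complex number $\Lambda\neq0$ with $\arg(\Lambda)/\pi$ irrational. If $S$ is tame and invariant and $f$ is an accumulation point of $S$, then $S\cup\{f\}$ is a neighborhood of $f$.
\end{lemma}

\begin{proof}
Let $f=0$ and $\omega=\Lambda/|\Lambda|$. A \emph{limit direction} of a set is a limit of $z_n/|z_n|$, where the $z_n\neq0$ belong to the set and tend to $0$. The limit directions of $S$ form a nonempty closed set that is stable under multiplication by $\omega$. So they fill the unit circle.

By (O4) and (O2), $\partial S$ has finitely many limit directions. Take a nondegenerate closed arc $I$ containing none of them. For small $r$, the sector $W=\{\tau v:0<\tau<r,\ v\in I\}$ is disjoint from $\partial S$. It is connected and meets $S$, hence $W\subseteq S$.

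Let $I'$ be an open arc whose closure lies in the interior of $I$. Finitely many arcs $\omega^jI'$ with $j\in\nn$ cover the circle. If $z\neq0$ is small and $z/|z|\in\omega^jI'$, the local inverse of $T^j$ sends $z$ to $\Lambda^{-j}z+o(|z|)\in W$. Thus $z\in T^j(W)\subseteq S$.
\end{proof}

\begin{example}[Continuity of $\varphi$ and compactness of $\xin$ are needed]
Let $T(z)=z/(2+i)$, $\xin=[0,1]\times\{0\}$, $\varphi(0)=0$, and $\varphi(z)=1-(\operatorname{Im}(1/z))^2$ for $z\neq0$. As in Lemma~\ref{lem:signs}, $\arg(2+i)/\pi$ is irrational. So $\operatorname{Im}((2+i)^k)$ is a nonzero integer for $k\geq1$, which gives $\nu_0=1$ and $\nu_k=0$ for $k\geq1$. By Lemma~\ref{lem:sublevel}, a tame compatible function would have a sublevel set that accumulates at $0$ and avoids $\xin\setminus\{0\}$. Lemma~\ref{lem:focus} excludes this.

Applying $z\mapsto1/z$ to the sublevel set, we reach the same conclusion for $T(z)=(2+i)z$, $\xin=[1,+\infty)\times\{0\}$ and $\varphi(x,y)=-y^2$.\qed
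\end{example}

\begin{example}[Discontinuous functions are needed]
Let $T(x,y)=(x/2,2y)$, $\xin=\{(1,0),(0,1)\}$ and $\varphi(x,y)=2y-y^2$. Then $\nu_0=1$ and $\nu_k=0$ for $k\geq1$. A compatible function satisfies $V(0,2^{-k})\geq V(0,1)>0$, whereas $V(2^{-k},0)\to0$. It is discontinuous at the origin.\qed
\end{example}

\section{A Bounded System without Tame or Continuous Opt-Lyapunov Functions}
\label{sec:box}

The orbit of Th.~\ref{th:quad} is unbounded, and the proof uses the arithmetic of its initial point. We now remove both features.

\begin{theorem}[A counterexample with a box of initial conditions]
\label{th:box}
Let $X=[\frac25,\frac35]\times[\frac{11}5,\frac{23}{10}]$. There exists a polynomial map $T:\rr^2\to\rr^2$ with rational coefficients such that:
\begin{enumerate}
\item $T^k(X)\subseteq(0,1)^2$ for all $k\geq1$;
\item for every nonempty $\xin\subseteq X$, no Opt-Lyapunov function for $(\xin,T)$ is tame, and none is continuous as a map into $[0,+\infty]$.
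\end{enumerate}
\end{theorem}

For $\varphi(x,y)=y$, the first statement gives $\nu_0\geq11/5$ and $\nu_k\leq1$ for $k\geq1$. So the peak is strict.

The corners of the unit square will be saddles, and the orbits of $X$ will turn around the square ever closer to its sides. This is a discrete version of Bowen's heteroclinic attractor~\cite{Tak94}. The contraction $1/100$ is an exact power of the expansion $10$, which lets the orbits leave every corner through the same narrow window. Other constructions of wandering domains can be found in~\cite{CV01,ABDPR16}. A tame invariant set cannot stay in these windows. It reaches a curve that $T$ collapses onto a repelling focus, and from the focus it spreads over $X$.

\subsection{Construction of the map}

We attach to the four corners the charts $(s,t)$, indexed by $j\in\zz/4\zz$:
\[
\chi_0=(y,x),\qquad\chi_1=(1-x,y),\qquad\chi_2=(1-y,1-x),\qquad\chi_3=(x,1-y).
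\]
A point with coordinates $(s,t)$ in chart $j$ has coordinates $(1-t,s)$ in chart $j+1$. We define
\[
B_j=[0,\tfrac1{16}]^2\ \text{ and }\ E_j=[0,\tfrac1{16}]\times[\tfrac15,\tfrac3{10}]\ \text{ in chart }j,\qquad C=[0,\tfrac1{16}]\times[\tfrac25,\tfrac35]\ \text{ in chart }0 .
\]
Let $f=(\frac12,2)$ in the coordinates $(x,y)$, and let $D_r$ be the closed disc of center $f$ and radius $r$. Finally, let $\Lambda=3+4i$, $\delta=10^{-3}$ and $w=x(1-x)y(1-y)$. In every chart, $w=s(1-s)t(1-t)$. The number $\Lambda/|\Lambda|$ is not an algebraic integer, so $\arg(\Lambda)/\pi$ is irrational.

\begin{lemma}
\label{lem:map}
There exists a polynomial map $T$ with rational coefficients, leaving the line $\{y=0\}$ invariant, with the following properties. The reals $a$ and $b$ depend on the point.
\begin{itemize}
\item[(a)] On $B_j$, $T(s,t)=(\frac1{100}se^a,\,10te^b)$ in chart $j$, with $|a|,|b|\leq\delta(s+t)$.
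\item[(b)] The image of $(s,t)\in E_j$ is $(\frac1{40}e^a,\,se^b)$ in chart $j+1$, with $|a|,|b|\leq\delta$.
\item[(c)] On $C$, $T(s,t)=(10se^a,\,\frac12+b)$ in chart $0$, with $|a|,|b|\leq\delta$.
\item[(d)] On $X$, $T=(\frac1{40}e^a,\,\frac1{40}e^b)$ in chart $0$, with $|a|,|b|\leq\delta$.
\item[(e)] $T(f)=f$, $DT(f)=\Lambda$, and $\|DT-\Lambda\|\leq1$ on $D_{1/10}$.
\item[(f)] $T=f$ on the curve $\{w=1/32\}$.
\end{itemize}
\end{lemma}

\begin{proof}
The compact sets $B_j$, $E_j$, $C$, $X$ and $D_{1/10}$ are pairwise disjoint, and $w\leq1/64$ on their union $\Omega$. We define a model map $T_0$ on $\Omega$ by the formulas (a)--(d) with $a=b=0$, and by $T_0(z)=f+\Lambda(z-f)$ on $D_{1/10}$. We look for $T$ in the form
\begin{equation}
\label{eq:form}
T(x,y)=\big(x+x(1-x)u(x,y),\ y+y(1-y)v(x,y)\big).
\end{equation}
This form is the same in every chart, up to the signs and the order of $u$ and $v$.

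The model has this form, with functions $u_0,v_0$ that are rational over $\mathbb Q$ and have no pole on each piece of $\Omega$. Indeed, the only factors of $w$ that vanish on a piece are $s$ (on $B_j$, $E_j$ and $C$) and $t$ (on $B_j$), and each of them divides the corresponding coordinate of $T_0$.

For polynomials $p$ and $q$, we take
\begin{equation}
\label{eq:uv}
u=32\,y(1-y)(\tfrac12-x)+(1-32w)\,p,\qquad v=32\,x(1-x)(2-y)+(1-32w)\,q .
\end{equation}
Then (f) holds for every choice of $p$ and $q$. Since $1-32w\geq1/2$ on $\Omega$, solving~\eqref{eq:uv} with $(u,v)=(u_0,v_0)$ gives functions $p_0,q_0$ that are again rational over $\mathbb Q$ and have no pole on each piece. We extend them smoothly to $\rr^2$.

By the Weierstrass theorem, $p_0$ and $q_0$ are $C^1$ limits on $\Omega$ of polynomials $p,q$ with rational coefficients. We can also require equality of the values at the four corners, and of the values and first derivatives at $f$. To do so, we add multiples of seven fixed Hermite interpolation polynomials with rational coefficients. The multipliers are the errors in these seven conditions, so they are rational and tend to $0$.

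Thus $u-u_0$ and $v-v_0$ are arbitrarily small in $C^1(\Omega)$, vanish at the corners, and vanish with their first derivatives at $f$. With~\eqref{eq:form}, this gives (b)--(e). On the convex set $B_j$, both differences are bounded by an arbitrarily small multiple of $s+t$, which gives (a).
\end{proof}

\subsection{The orbits of the box}

\begin{lemma}
\label{lem:orbits}
For every $z\in X$, the points $T^k(z)$ with $k\geq1$ lie in $(0,1)^2$ and accumulate at the origin.
\end{lemma}

\begin{proof}
For $n\in\nn$, we say that a point has \emph{type} $(j,n)$ if its coordinates in chart $j$ are
\[
s_0=\tfrac1{40}e^a\quad\text{and}\quad t_0=\tfrac1{40}10^{-n}e^b,\qquad\text{with }|a|\leq\delta\text{ and }|b|\leq3\delta .
\]
By (d), $T(z)$ has type $(0,0)$.

Let $(s_l,t_l)$ be the $l$-th iterate of a point of type $(j,n)$, in chart $j$. Suppose that the iterates $0,\dots,l-1$ lie in $B_j$. By (a), at each of these steps $s$ is at least halved and $t$ is at least doubled. Hence $\sum_{m<l}(s_m+t_m)\leq\frac2{16}+\frac2{16}<1$. Using (a) again,
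\begin{equation}
\label{eq:passage}
s_l=\tfrac1{40}100^{-l}e^{a'}\quad\text{and}\quad t_l=\tfrac1{40}10^{\,l-n}e^{b'},\qquad\text{with }|a'|\leq2\delta\text{ and }|b'|\leq4\delta .
\end{equation}
By induction, the iterates $0,\dots,n$ lie in $B_j$, and~\eqref{eq:passage} holds up to $l=n+1$. Since $t_{n+1}=\frac14e^{b'}$, the iterate $n+1$ lies in $E_j$. By (b), the next one has type $(j+1,2n+2)$.

All these points lie in the open square. The orbit meets types $(0,n)$ with $n$ arbitrarily large. Taking $l=\lfloor n/2\rfloor$ in~\eqref{eq:passage} shows that it accumulates at the origin.
\end{proof}

\subsection{The invariant sets}

\begin{lemma}
\label{lem:spread}
Let $S$ be an invariant set. We use chart $0$.
\begin{enumerate}
\item Assume that a continuous path $\gamma:[0,1]\to B_0$ satisfies $\gamma(0)=0$ and $\gamma((0,1])\subseteq S\cap\{s>0,\,t>0\}$. Then $S$ contains points $(s,\frac12)$ with $s>0$ arbitrarily small.
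\item If $S$ contains a segment $(0,s_0]\times\{\frac12\}$ with $s_0>0$, then $f\in S$ and $f$ is an accumulation point of $S$.
\item If $S$ is a neighborhood of $f$, then $X\subseteq S$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\itshape 1}. Consider $T\circ\gamma$, stopped when $t$ first equals $1/16$ if this happens. By (a), after reparametrization it satisfies the same assumptions as $\gamma$. Its maximum of $s$ is at least halved. Its maximum of $t$ is at least doubled or equals $1/16$. Repeating this operation, we get such paths that reach $t=1/16$ and on which $s$ is arbitrarily small. As $\frac{10}{16}e^{-\delta}>\frac12$, their images under $T$ cross the line $\{t=\frac12\}$ at points of $S$ with $s>0$ arbitrarily small.

{\itshape 2}. We can suppose that $s_0\leq1/16$. The closed segment is a path in $C$ that starts on $\{s=0\}$ and otherwise lies in $S\cap\{s>0\}$. By (c), the image of such a path, stopped when $s$ first equals $1/16$, has the same properties. After finitely many steps, we get such a path $\gamma$ that reaches $s=1/16$.

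The path $T\circ\gamma$ starts where $w=0$. It passes through a point with $s=\frac12$ and $|t-\frac12|\leq\delta$, where $w>1/32$. So it meets $\{w=1/32\}$. By (f), $T^2\circ\gamma$ passes through $f$. This last path starts on the line $\{y=0\}$, hence not at $f$, and otherwise lies in $S$. Considering the first time at which it reaches $f$ proves the claim.

{\itshape 3}. Let $r\leq1/10$ and $p\in D_{4r}$. By (e), the map $z\mapsto z-\Lambda^{-1}(T(z)-p)$ is $\frac15$-Lipschitz on $D_r$ and moves $f$ by at most $4r/5$. It therefore maps $D_r$ into itself and has a fixed point there. Hence $T(D_r)\supseteq D_{4r}$. By iteration, $S\supseteq D_{2/5}\supseteq X$.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:box}]
We take the map of Lemma~\ref{lem:map}. The first statement is in Lemma~\ref{lem:orbits}. Let $V$ be an Opt-Lyapunov function for $(\xin,T)$, and let $S_c=\{V\leq c\}$ for $c>0$. By Lemmas~\ref{lem:sublevel} and~\ref{lem:orbits}, $S_c$ is invariant and $S_c\cap(0,\frac1{16})^2$ accumulates at the origin. We show that $S_c$ is a neighborhood of $f$ if $V$ is tame or continuous.

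Suppose that $V$ is tame. By (O3), the first statement of Lemma~\ref{lem:spread} applies to $S_c$. So the definable set $\{s>0:(s,\frac12)\in S_c\}$ accumulates at $0$, and it contains an interval $(0,s_0]$. The second statement of Lemma~\ref{lem:spread} and Lemma~\ref{lem:focus} show that $S_c$ is a neighborhood of $f$.

Suppose that $V$ is continuous. If a point lies in the closure of every $S_c$, then $V$ vanishes there, so every $S_c$ is a neighborhood of that point. This applies to the origin. By the first statement of Lemma~\ref{lem:spread}, it then applies to the point $(s,t)=(0,\frac12)$. By the second statement, it applies to $f$.

In both cases, the third statement of Lemma~\ref{lem:spread} gives $X\subseteq S_c$ for all $c>0$. Thus $V=0$ on $X$, which contradicts $\sup_{\xin}V>0$.
\end{proof}

\section{A Technical Summary}
\label{sec:summary}

Every strict peak is certified by an exact Opt-Lyapunov function (Lemma~\ref{lem:exact}). For boxes of initial conditions, the following statement tells in which dimensions it can always be chosen tame.

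\begin{theorem}[Summary]
Consider the problems in which $T:\rd\to\rd$ is polynomial of degree at most $n$, $\xin$ is a box, $\varphi$ is continuous and $\Rs\neq\emptyset$. There exists an integer $n_0$ such that:
\begin{enumerate}
\item if $d=1$ or $n=1$, every such problem has an exact semialgebraic Opt-Lyapunov function;
\item if $d\geq2$ and $n\geq n_0$, some such problem, with rational data, a linear objective and a bounded reachable set, has no tame and no continuous Opt-Lyapunov function.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement is contained in Th.~\ref{th:converse}. For the second, take the product of the map of Th.~\ref{th:box} with the identity of $\rr^{d-2}$, and $\xin=X\times[0,1]^{d-2}$. An Opt-Lyapunov function is positive at some $(z,u)\in\xin$. Its restriction to $\rr^2\times\{u\}$ is then an Opt-Lyapunov function for the planar system, so it is neither tame nor continuous.
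\end{proof}

Th.~\ref{th:converse} is an existence result: its construction uses $\Ks$ and is not a method to compute it. The counterexamples concern functions of the state of the given system. With an additional clock variable $\tau\mapsto\tau/2$ started at $1$, the function $|\tau|$ is always an Opt-Lyapunov function, but its compatibility only restates that the peak is strict.

Two questions remain. We have not estimated $n_0$, and we do not know whether degree $2$, which suffices for one initial point, also suffices for a box. We also do not know whether a counterexample exists on the line with a polynomial map and a single initial point that are both rational.

\end{document}
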